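\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\newcommand{\mb}{\mathbf}
\newcommand{\Ph}{\hat{\mathbf P}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{frontmatter}

\title{A logarithmic barrier for one-sided sine transform preconditioning of all-at-once Riesz fractional diffusion systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
All-at-once systems from the $\theta$-method, $\theta\in[1/2,1]$, can be preconditioned by replacing the spatial matrix with a spectrally equivalent one that the sine transform diagonalizes. The preconditioner is analyzed in two-sided form but applied on one side. We show that the two forms behave differently for standard difference schemes for Riesz derivatives of orders in $(1,2)$ on a cube with $n$ grid points per direction. At a fixed relative tolerance, two-sided GMRES needs $\mathcal O(1)$ iterations, while left and right preconditioned GMRES need $\Theta(\log n)$ in the worst case, uniformly in $\theta$ and in the number of time steps. For large $n$ they can stagnate completely for $c\log n$ steps, so no fixed restart length guarantees convergence. The barrier also appears for the source $f\equiv1$ with zero initial value and zero initial guess. There, no method using the preconditioned Krylov space can bring the true relative residual below a positive constant in $c\log n$ steps. For the variable coefficient Laplacian with a positive Lipschitz coefficient, in contrast, one-sided GMRES is proved to be mesh-independent.
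\end{abstract}

\end{frontmatter}

\section{Introduction}
This paper concerns iterative solvers for the evolutionary problem
\begin{equation}\label{pde}
\left\{
\begin{aligned}
&\partial_t u(\boldsymbol x,t)=\mathcal Lu(\boldsymbol x,t)+f(\boldsymbol x,t),&&\boldsymbol x\in\Omega=(0,1)^d,\ t\in(0,T],\\
&u(\boldsymbol x,t)=0,&&\boldsymbol x\in\partial\Omega,\\
&u(\boldsymbol x,0)=\psi(\boldsymbol x),&&\boldsymbol x\in\Omega.
\end{aligned}
\right.
\end{equation}
Our main interest is the Riesz operator
\begin{equation}\label{riesz}
\mathcal L=\sum_{i=1}^dK_i\frac{\partial^{\alpha_i}}{\partial|x_i|^{\alpha_i}},\qquad K_i>0,\quad\alpha_i\in(1,2),\quad\alpha:=\alpha_1=\max_i\alpha_i .
\end{equation}
The operator $\nabla\cdot(a(\boldsymbol x)\nabla)$ is treated for comparison.

Difference schemes for \eqref{riesz} produce dense, ill-conditioned multilevel Toeplitz matrices $\mb G$. These are well approximated by $\tau$-matrices $\Ph$, that is, matrices diagonalized by the sine transform \cite{NSV}. Huang, Lin, Ng and Sun \cite{HLNS} proved that $\sigma(\Ph^{-1}\mb G)\subset(1/2,3/2)$ for low-order schemes. For a fourth-order scheme, the interval $[3/8,2]$ is available \cite{QHHL,HQHL}.

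All-at-once methods collect all time levels in one nonsymmetric system. For time fractional problems, Lin, Ng and Zhi \cite{LNZ} preconditioned this system by replacing $\mb G$ with a multiple of $\Ph$. They split the preconditioner into two factors and bounded the condition number of the two-sided preconditioned matrix. Lin, Dong and Hon \cite{LDH} supported the one-sided form by an inequality
\begin{equation}\label{comparison}
\|\mb r^j\|_2\le C\|\hat{\mb r}^j\|_2
\end{equation}
between the residuals of the one-sided and two-sided generalized minimal residual (GMRES) methods. Huang, Fung, Hon and Lin \cite{HFHL}, whose setting we adopt, established both results for the $\theta$-method applied to \eqref{pde}. The same comparison is used for other $\tau$-preconditioners \cite{HHCL}.

However, \eqref{comparison} compares absolute residuals of unrestarted iterations. The experiments in \cite{HFHL} use restarts and a relative tolerance, as is customary, and the ratio $\|\hat{\mb r}^0\|_2/\|\mb r^0\|_2$ is not bounded. We therefore ask: \emph{does one-sided GMRES inherit mesh-independent convergence from two-sided GMRES?}

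For \eqref{riesz} the answer is no. Let $n$ be the number of grid points per direction. The following statements hold for large $n$, for the schemes in Assumption~\ref{as:scheme}, for every spectrally equivalent $\tau$-matrix, for every $\theta\in[1/2,1]$ and for every number of time steps.
\begin{itemize}
\item Left and right preconditioned GMRES need $\Theta(\log n)$ steps in the worst case to reach a fixed relative tolerance. The smallest restart length that guarantees convergence is also $\Theta(\log n)$. The smallest singular value of the one-sided matrix is $n^{-(\alpha-1)/2+o(1)}$ (Theorem~\ref{th:main}).
\item Take $f\equiv1$, $\psi=0$ and a zero initial guess. The true relative residual of every iterate from the preconditioned Krylov space stays above a constant for $c\log n$ steps. For left and two-sided GMRES it has a geometrically growing lower bound during these steps, although the monitored residual decays geometrically (Theorem~\ref{th:true}).
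\end{itemize}
For $\nabla\cdot(a\nabla)$ with positive Lipschitz $a$ the answer is yes (Theorem~\ref{th:lip}). The theorems of \cite{HFHL} are consistent with all of this.

That spectral equivalence need not control the Euclidean condition number of a one-sided matrix goes back to Faber, Manteuffel and Parter \cite{FMP,MP}. For Schwarz methods, Cai and Zou \cite{CZ} showed that Euclidean field of values estimates can fail, and Sarkis and Szyld \cite{SS} obtained upper bounds by a change of norm, as we do in Theorem~\ref{th:upper}. Matalon and Spillane \cite{MS}, extending \cite{GPS}, constructed matrices and preconditioners with prescribed left and right GMRES curves. These results give no growing lower bound on the iteration count for a given discretization, and we know of none for the present preconditioners.

The cause lies at the boundary. Solutions of fractional Dirichlet problems typically behave like $\operatorname{dist}(\boldsymbol x,\partial\Omega)^{\alpha/2}$ \cite{RS}, whereas $\tau$-matrices model the spectral fractional Laplacian, which has a different domain \cite{Grubb}. We turn this mismatch into an almost conserved quantity of the iteration. It is the inner product of the residual with a discrete analogue of the boundary blow-up solutions $x^{\alpha/2-1}$ studied in \cite{Aba}.

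Section~\ref{sec:system} sets up the all-at-once system. Section~\ref{sec:main} proves the upper and lower bounds. Section~\ref{sec:ex} treats three model problems, and Section~\ref{sec:con} concludes. The Toeplitz estimates behind the analysis are proved in the Appendix.

\section{The all-at-once system}\label{sec:system}
Let $n\ge2$, $h=1/(n+1)$, $N=n^d$ and $\Delta t=T/M$ with $M\ge1$. We write $\mb W_n[g]$ for the $n\times n$ Toeplitz matrix generated by $g$.

\begin{assumption}\label{as:scheme}
The operator $-\mathcal L$ in \eqref{riesz} is discretized by $\mb G=\sum_{i=1}^d\mb G_i$, where
\[
\mb G_i=K_ih^{-\alpha_i}\,\mb I_{n^{i-1}}\otimes\mb W_n[g_i]\otimes\mb I_{n^{d-i}},\qquad g_i(\phi)=|2\sin(\phi/2)|^{\alpha_i}b_i(\phi),
\]
and each $b_i$ is a fixed positive, even, $2\pi$-periodic Lipschitz function.
\end{assumption}

The fractional centered difference \cite{CD} has $b_i=1$, and the fourth-order scheme used in \cite{HFHL,HQHL} has $b_i=1+\frac{\alpha_i}6\sin^2(\phi/2)$. The shifted Gr\"unwald scheme \cite{MT} has
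\[
b_i(\phi)=\cos\big(\alpha_i(\pi-|\phi|)/2+|\phi|\big)/\cos(\alpha_i\pi/2),\qquad|\phi|\le\pi .
\]

For $\theta\in[1/2,1]$, the $\theta$-method reads
\[
\frac{\boldsymbol u^m-\boldsymbol u^{m-1}}{\Delta t}+\mb G\big(\theta\boldsymbol u^m+(1-\theta)\boldsymbol u^{m-1}\big)=\boldsymbol f^{m-1+\theta},\qquad 1\le m\le M.
\]
Let $\mb Z$ be the $M\times M$ lower shift matrix, and put
\[
\mb H_\theta=\Delta t\big(\theta\mb I+(1-\theta)\mb Z\big),\qquad\mb Q=\mb H_\theta^{-1}(\mb I-\mb Z).
\]
With the time index running fastest, the scheme becomes $(\mb G\otimes\mb H_\theta+\mb I_N\otimes(\mb I-\mb Z))\mb u=\tilde{\mb f}$. As in \cite{HFHL}, multiplication by $\mb I_N\otimes\mb H_\theta^{-1}$ gives
\begin{equation}\label{system}
\mb A\mb u=\mb f,\qquad\mb A=\mb G\otimes\mb I_M+\mb I_N\otimes\mb Q .
\end{equation}

Call a real matrix $\mb Y$ \emph{accretive} if $\mb Y+\mb Y^\top\succeq\mb O$, and let $\mb 1$ denote a vector of ones. Since $\mb Q^{-1}=\Delta t(\theta\mb I+\mb Z+\dots+\mb Z^{M-1})$, we have
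\[
\mb Q^{-1}+\mb Q^{-\top}=\Delta t\big((2\theta-1)\mb I+\mb 1\mb 1^\top\big)\succeq\mb O,\qquad\|\mb Q^{-1}\|_2\le T .
\]
Thus $\mb Q$ is accretive, as was shown in \cite{HFHL}. Moreover, $\mb Q^\top=\mb J\mb Q\mb J$, where $\mb J$ reverses the time index.

From now on $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are Euclidean. We often omit Kronecker factors $\mb I$, writing for instance $\mb A=\mb G+\mb Q$. The symbols $\lesssim$ and $\asymp$ denote bounds up to constants, in the order $\preceq$ for symmetric matrices. Constants may depend on $d,T,K_i,\alpha_i,b_i$, on the numbers $\check a,\hat a,\omega$ below, and on fixed auxiliary parameters. They never depend on $n$, $M$ or $\theta$.

\section{Main results}\label{sec:main}
Throughout this section, Assumption~\ref{as:scheme} and the following assumption are in force.

\begin{assumption}\label{as:prec}
$\Ph=\mb S\mb\Lambda\mb S$, where $\mb S$ is the $d$-dimensional sine transform matrix and $\mb\Lambda$ is positive diagonal. Moreover, $\sigma(\Ph^{-1}\mb G)\subset[\check a,\hat a]$ with $\check a,\hat a>0$ independent of $n$.
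\end{assumption}

The $\tau$-preconditioners of \cite{HLNS,QHHL} satisfy this assumption. For a fixed $\omega>0$, the preconditioner of \cite{HFHL} is
\[
\mb P=\omega\Ph\otimes\mb I_M+\mb I_N\otimes\mb Q .
\]
The left, right and two-sided preconditioned matrices are
\[
\mb B_l=\mb P^{-1}\mb A,\qquad\mb B_r=\mb A\mb P^{-1},\qquad\mb B=\Ph^{\frac12}\mb B_l\Ph^{-\frac12},
\]
and
\begin{equation}\label{flip}
\mb B_r^\top=\mb P^{-\top}\mb A^\top=\mb J\mb B_l\mb J .
\end{equation}
An approximation $\mb u^j$ has the three residuals
\[
\mb s^j=\mb f-\mb A\mb u^j,\qquad\mb r^j=\mb P^{-1}\mb s^j,\qquad\hat{\mb r}^j=(\omega\Ph)^{\frac12}\mb r^j .
\]
We call $\mb s^j$ the true residual. Right, left and two-sided GMRES minimize $\|\mb s^j\|$, $\|\mb r^j\|$ and $\|\hat{\mb r}^j\|$, respectively, over the same set $\mb u^0+\mathcal K_j$, where $\mathcal K_j=\operatorname{span}\{\mb B_l^k\mb r^0\}_{k=0}^{j-1}$. The elements of this set are given by
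\[
\mb s^j=p(\mb B_r)\mb s^0,\qquad\mb r^j=p(\mb B_l)\mb r^0,\qquad\hat{\mb r}^j=p(\mb B)\hat{\mb r}^0,
\]
with $p$ real, $\deg p\le j$ and $p(0)=1$. GMRES restarted every $m$ steps is denoted by GMRES($m$).

Our analysis rests on a comparison of powers of $\mb G$ and $\Ph$. Put $\mb L=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$,
\[
\mb D_i=h^{-\alpha_i}\,\mb I_{n^{i-1}}\otimes\mb L^{\alpha_i/2}\otimes\mb I_{n^{d-i}},\qquad\mb D=\sum_{i=1}^d\mb D_i,
\]
and
\begin{gather*}
\nu_0=\max\Big\{0,1-\frac3{2\alpha}\Big\},\qquad\nu_*=\frac{\alpha-1}{2\alpha},\\
\delta_*=\alpha(\nu_*-\nu_0)=\tfrac12\min\{\alpha-1,2-\alpha\}>0 .
\end{gather*}
The next proposition is proved in the Appendix.

\begin{proposition}\label{pr:powers}
\begin{itemize}
\item[\bf(i)] $\mb G_i\asymp\mb D_i$ for each $i$. Hence $\Ph\asymp\mb G\asymp\mb D$ and $\mb I\lesssim\Ph\lesssim n^\alpha\mb I$.
\item[\bf(ii)] $\|\mb G^s\Ph^{-s}\|\lesssim1$ for $0\le s<1-\nu_0$, and $\|\Ph^s\mb G^{-s}\|\lesssim1$ for $0\le s<1-\nu_*$.
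\item[\bf(iii)] $\|\mb W_n[g_1]^{\nu-1}\mb e_k\|\lesssim n^{\alpha(\nu_*-\nu)}$ for $0\le\nu<\nu_*$ and $k\in\{1,n\}$, where $\mb e_k$ is the $k$-th unit vector.
\end{itemize}
\end{proposition}

We also need two facts about accretive matrices.

\begin{lemma}\label{le:acc}
If a symmetric positive definite (SPD) matrix $\mb X$ commutes with an accretive matrix $\mb Y$, then $\|(\mb X+\mb Y)^{-1}\mb X\|\le1$ and $\|(\mb X+\mb Y)^{-1}\mb Y\|\le1$. In particular, $\|\mb A^{-1}\mb G\|\le1$ and $\|\mb P^{-1}\Ph\|\le1/\omega$.
\end{lemma}
\begin{proof}
We have $\ip{\mb X\mb v}{\mb Y\mb v}=\ip{\mb X^{1/2}\mb v}{\mb Y\mb X^{1/2}\mb v}\ge0$. Hence $\|(\mb X+\mb Y)\mb v\|^2\ge\|\mb X\mb v\|^2+\|\mb Y\mb v\|^2$. The claim follows because all the matrices commute.
\end{proof}

Let $\lambda_-=\min\{1,\check a/\omega\}$, $\lambda_+=\max\{1,\hat a/\omega\}$, and
\[
z_0=\frac{\lambda_-+\lambda_+}2,\qquad\gamma=\frac{\lambda_+}{\lambda_-+\lambda_+}<1,\qquad\Gamma=\{z\in\mathbb C:|z-z_0|=\gamma z_0\}.
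\]
The circle $\Gamma$ surrounds the closed disc $\mathcal D$ with diameter $[\lambda_-,\lambda_+]$.

\begin{lemma}\label{le:res}
Let $\mb H$ be symmetric with $\sigma(\mb H)\subset[\lambda_-,\lambda_+]$, let $\mb Y$ be accretive, and let $\mb C=(\mb I+\mb Y)^{-1}(\mb H+\mb Y)$. Then $\sigma(\mb C)\subset\mathcal D$, and $\|(z\mb I-\mb C)^{-1}\|\lesssim1$ on $\Gamma$.
\end{lemma}
\begin{proof}
For $z\notin\mathcal D$, put $w=1/(z-1)$ and $\mb F=\mb I+\mb Y-w(\mb H-\mb I)$. The Hermitian part of $\mb F$ is bounded below by
\[
\min_{\lambda\in[\lambda_-,\lambda_+]}\operatorname{Re}\frac{z-\lambda}{z-1}.
\]
This number is positive, because $z$ lies outside each disc whose diameter joins $1$ and $\lambda$. By compactness, $\|\mb F^{-1}\|\lesssim1$ on $\Gamma$. Finally,
\[
(z\mb I-\mb C)^{-1}=w\mb F^{-1}(\mb I+\mb Y)=w\mb I+w^2\mb F^{-1}(\mb H-\mb I).\qedhere
\]
\end{proof}

The upper bounds now follow. We make no attempt to optimize $\gamma$.

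\begin{theorem}\label{th:upper}
Two-sided, left and right GMRES satisfy, respectively,
\begin{align*}
\|\hat{\mb r}^j\|&\lesssim\gamma^j\|\hat{\mb r}^0\|,\\
\|\mb r^j\|&\lesssim\gamma^j\|\Ph^{\frac12}\mb r^0\|\lesssim n^{\alpha/2}\gamma^j\|\mb r^0\|,\\
\|\mb s^j\|&\lesssim n^{\alpha/2}\gamma^j\|\mb s^0\|.
\end{align*}
\end{theorem}
\begin{proof}
Lemma~\ref{le:res} applies to $\mb B$, with $\mb H=\omega^{-1}\Ph^{-1/2}\mb G\Ph^{-1/2}$ and $\mb Y=(\omega\Ph)^{-1}\otimes\mb Q$. For $p_j(z)=(1-z/z_0)^j$, Cauchy's formula on $\Gamma$ gives $\|p_j(\mb B)\|\lesssim\gamma^j$. The remaining bounds follow from $p_j(\mb B_l)=\Ph^{-1/2}p_j(\mb B)\Ph^{1/2}$, Proposition~\ref{pr:powers}(i) and \eqref{flip}.
\end{proof}

The factor $n^{\alpha/2}$ allows a delay of $\mathcal O(\log n)$ steps. To show that this delay occurs, a small singular value is not enough, since GMRES polynomials may have very large coefficients. The next lemma controls these coefficients through a vector whose forward orbit is small and whose backward orbit is not too large.

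\begin{lemma}\label{le:orbit}
Let $\mb C$ be a real nonsingular matrix, let $\bl$ be a real vector, and put $\bl_j=(\mb C^\top)^j\bl$ for $j\in\mathbb Z$. Suppose that $0<\eta\le1$, $R\ge1$, $U\ge1$ and
\begin{equation}\label{orbit}
\|\bl_j\|\le\eta U^j\quad(j\ge1),\qquad\|\bl_{-j}\|\le RU^j\quad(j\ge0).
\end{equation}
Let $m\ge1$ and $\xi=\eta R^2(4U)^{6m}$.
\begin{itemize}
\item[\bf(i)] If $\|\mb s\|\le1$ and $\ip{\bl}{\mb s}\ge\beta\ge\xi$, then every real polynomial $p$ with $\deg p\le m$ and $p(0)=1$ satisfies
\[
|\ip{\bl}{p(\mb C)\mb s}-\ip{\bl}{\mb s}|\le\xi\beta^{-1}\|p(\mb C)\mb s\|.
\]
\item[\bf(ii)] If $\|\bl\|=1$ and $\xi\le1$, then there is a real $\mb r\ne\mb 0$ with $\ip{\mb C^k\mb r}{\mb r}=0$ for $1\le k\le m$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $E=(4U)^m$ and $\varrho=1/(2U)$, and note that $4U^m\le E$. For a real polynomial $q(z)=\sum_{k=0}^mq_kz^k$ write $|q|_1=\sum_k|q_k|$. With $\mb s$ as in (i), define
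\[
x_j=\ip{\bl_{-j}}{\mb s},\qquad y_j=\ip{\bl_{-j}}{q(\mb C)\mb s}=\sum_{k=0}^mq_kx_{j-k}.
\]
The series $X(z)=\sum_{j\ge0}x_jz^j$ and $Y(z)=\sum_{j\ge0}y_jz^j$ converge for $|z|<1/U$. On $|z|=\varrho$,
\[
|Y(z)-q(z)X(z)|=\Big|\sum_{k=1}^mq_k\sum_{j=0}^{k-1}x_{j-k}z^j\Big|\le2\eta U^m|q|_1\le\frac{\beta|q|_1}{2E}.
\]
Let $\mathcal M(F)$ be the geometric mean of $|F|$ on this circle. Jensen's formula gives $\mathcal M(X)\ge|x_0|\ge\beta$. Applied to the linear factors of $q(\varrho z)$, it also gives Mahler's inequality $\sum_k|q_k|\varrho^k\le2^m\mathcal M(q)$, so $\mathcal M(q)\ge|q|_1/E$. Since $\max_{|z|=\varrho}|qX|\ge\mathcal M(q)\mathcal M(X)$, we obtain
\begin{equation}\label{coef}
\sum_{j\ge0}\varrho^j|y_j|\ge\max_{|z|=\varrho}|Y(z)|\ge\frac{\beta|q|_1}{2E}.
\end{equation}

(i) Take $q=p$. The left side of \eqref{coef} is at most $2R\|p(\mb C)\mb s\|$. Therefore
\[
|y_0-x_0|\le\eta U^m|p|_1\le4\eta U^mER\beta^{-1}\|p(\mb C)\mb s\|\le\xi\beta^{-1}\|p(\mb C)\mb s\|.
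\]

(ii) Take $\mb s=\bl$ and $\beta=1$, and consider the compact convex set
\[
\mathcal C=\Big\{\sum_{j\ge0}c_j\varrho^j\bl_{-j}:\ c_j\in[-1,1]\Big\}.
\]
The left side of \eqref{coef} is the support function, evaluated at $(q_0,\dots,q_m)$, of the image of $\mathcal C$ under $\mb v\mapsto(\ip{\mb v}{\mb C^k\bl})_{k=0}^m$. This image therefore contains the cube $[-\frac1{2E},\frac1{2E}]^{m+1}$. Hence there are $\mb v_1,\dots,\mb v_m\in2E\,\mathcal C$ such that, for $0\le k\le m$,
\[
\ip{(\mb C^\top)^k\mb v_i}{\bl}=\delta_{ik},\qquad\|(\mb C^\top)^k\mb v_i\|\le2E\sum_{j\ge0}\varrho^jRU^{k+j}\le RE^2 .
\]
For $\mb c\in\mathbb R^m$, put $\mb v=\sum_ic_i\mb v_i$ and $\mb r=\bl+\mb v$. Then $\ip{\mb r}{\bl}=1$, so $\mb r\ne\mb 0$. For $1\le k\le m$,
\[
\ip{\mb C^k\mb r}{\mb r}=c_k+F_k(\mb c),\qquad F_k(\mb c):=\ip{\bl_k}{\mb r}+\ip{(\mb C^\top)^k\mb v}{\mb v}.
\]
Let $\epsilon=1/(2mR^2E^4)$. If $\|\mb c\|_1\le\epsilon$, then $\|\mb r\|\le2$ and
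\[
\|F(\mb c)\|_1\le2m\eta U^m+m\epsilon^2R^2E^4\le\frac\epsilon2+\frac\epsilon2 .
\]
The last step uses $8m^2U^m\le E^2$ and $\eta R^2E^6\le1$. By Brouwer's theorem, $-F$ has a fixed point in this ball, and the corresponding $\mb r$ is the required vector.
\end{proof}

We obtain $\bl$ by solving the adjoint problem with a source on the first grid layer $x_1=h$. For a unit vector $\mb w\in\mathbb R^{n^{d-1}M}$, set
\begin{equation}\label{ell}
\mb g=h^{-(\alpha+1)/2}\,\mb e_1\otimes\mb w,\qquad\bl=\mb A^{-\top}\mb g .
\end{equation}

\begin{lemma}\label{le:ell}
The following statements hold uniformly in $\mb w$.
\begin{itemize}
\item[\bf(i)] $\|\Ph^\nu\mb B_l\Ph^{-\nu}\|\lesssim1$ for $\nu_0<\nu\le\frac12$, and $\|\Ph^\nu\mb B_l^{-1}\Ph^{-\nu}\|\lesssim1$ for $\nu_*<\nu\le\frac12$. The same is true with $\mb B_r^\top$ in place of $\mb B_l$.
\item[\bf(ii)] $\|\Ph^\nu\mb B_r^\top\bl\|\lesssim n^{\alpha(\nu-\nu_*)}$ for $\nu_0<\nu\le\frac12$.
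\item[\bf(iii)] $\|\mb G^{\nu-1}\mb g\|\lesssim1$ for $0\le\nu<\nu_*$, and $\|\bl\|\lesssim1$.
\item[\bf(iv)] For each $\delta\in(0,\delta_*)$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le m\le c\log n$, the hypotheses \eqref{orbit} hold for $\mb C=\mb B_r$ with $\xi\le n^{-\delta}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $\Ph$ commutes with $\mb P$ and $\mb G$ commutes with $\mb A$,
\begin{align*}
\Ph^\nu(\mb B_l-\mb I)\Ph^{-\nu}&=\mb P^{-1}\Ph\big[(\Ph^{\nu-1}\mb G^{1-\nu})(\mb G^\nu\Ph^{-\nu})-\omega\mb I\big],\\
\mb G^\nu(\mb B_l^{-1}-\mb I)\mb G^{-\nu}&=\mb A^{-1}\mb G\big[\omega(\mb G^{\nu-1}\Ph^{1-\nu})(\Ph^\nu\mb G^{-\nu})-\mb I\big].
\end{align*}
Lemma~\ref{le:acc} and Proposition~\ref{pr:powers}(ii) bound the right sides in the stated ranges. The proposition also gives $\|\mb G^\nu\mb v\|\asymp\|\Ph^\nu\mb v\|$ for $0\le\nu\le\frac12$. The last assertion follows from \eqref{flip}.

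(ii) We have $\mb B_r^\top\bl=\mb P^{-\top}\mb g$. The matrices $\Ph$ and $\mb D_1$ commute, and $\mb D_1\lesssim\Ph$. With $\sigma=\alpha(1-\nu)<3/2$, it follows that
\[
\|\Ph^\nu\mb P^{-\top}\mb g\|\lesssim\|\Ph^{\nu-1}\mb g\|\lesssim\|\mb D_1^{\nu-1}\mb g\|=h^{\alpha(\nu_*-\nu)}\|\mb L^{-\sigma/2}\mb e_1\|.
\]
Expansion in sine vectors gives $\|\mb L^{-\sigma/2}\mb e_1\|^2\lesssim h\sum_{k=1}^n(kh)^{2-2\sigma}\lesssim1$.

(iii) The matrices $\mb G_1\preceq\mb G$ commute. Thus Proposition~\ref{pr:powers}(iii) yields
\[
\|\mb G^{\nu-1}\mb g\|\le\|\mb G_1^{\nu-1}\mb g\|\asymp h^{\alpha(\nu_*-\nu)}\|\mb W_n[g_1]^{\nu-1}\mb e_1\|\lesssim1 .
\]
By Lemma~\ref{le:acc}, $\|\bl\|\le\|\mb G^{-1}\mb g\|\lesssim1$.

(iv) Choose $\nu_0<\nu_1<\nu_*<\nu_2\le\frac12$ such that
\[
\delta_1:=\alpha(\nu_*-\nu_1)-2\alpha(\nu_2-\nu_*)>\delta .
\]
Start from $\bl_1=\mb B_r^\top\bl$. Apply (i) and (ii) with $\nu_1$ to the forward orbit and with $\nu_2$ to the backward orbit. Since $\|\mb v\|\lesssim\|\Ph^\nu\mb v\|$, we obtain \eqref{orbit} with a constant $U$ and
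\[
\eta\asymp n^{-\alpha(\nu_*-\nu_1)},\qquad R\asymp n^{\alpha(\nu_2-\nu_*)}.
\]
Then $\xi\lesssim n^{-\delta_1}(4U)^{6m}$, and any $c$ with $0<6c\log(4U)<\delta_1-\delta$ will do.
\end{proof}

It remains to show that $\bl$ is not negligible. Write $\mb u=\mb A^{-1}\mb f=(\mb u_1;\dots;\mb u_n)$, where $\mb u_k$ collects the values on the layer $x_1=kh$. For $\mb f\ne\mb 0$ define
\[
\beta(\mb f)=h^{-(\alpha+1)/2}\,\|\mb u_1\|/\|\mb f\| .
\]
This number measures the coefficient of $x_1^{\alpha/2}$ in the solution. If $\mb u_1\ne\mb 0$, then the choice $\mb w=\mb u_1/\|\mb u_1\|$ in \eqref{ell} gives
\begin{equation}\label{pairing}
\ip{\bl}{\mb f}=\ip{\mb g}{\mb u}=\beta(\mb f)\|\mb f\| .
\end{equation}
The following discrete Hopf lemma uses translation invariance in place of a maximum principle. It therefore needs no sign condition on the entries of $\mb G$.

\begin{lemma}\label{le:hopf}
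If $\mb f\ne\mb 0$ is constant in the $x_1$ direction, then $\beta(\mb f)\gtrsim\|\mb u\|/\|\mb f\|$. For the data $f\equiv1$, $\psi=0$, we have $\beta(\mb f)\gtrsim1$.
\end{lemma}
\begin{proof}
Write $\mb A=K_1h^{-\alpha}\mb W_n[g_1]\otimes\mb I+\mb I_n\otimes\mb Y_0$, where $\mb Y_0$ is accretive, and let
\[
\mb X=K_1h^{-\alpha}\mb W_{n+1}[g_1]\otimes\mb I,\qquad\mb Y=\mb I_{n+1}\otimes\mb Y_0 .
\]
Put $\mb u_0=\mb u_{n+1}=\mb 0$ and $\mb v=(\mb u_k-\mb u_{k-1})_{k=1}^{n+1}$. Subtracting consecutive block rows of \eqref{system} shows that blocks $2,\dots,n$ of $(\mb X+\mb Y)\mb v$ vanish.

Split $\mb v=\mb v'+\mb v''$, where $\mb v''$ consists of the first and last blocks. Reflection symmetry gives $\mb u_n=\mb u_1$, so $\|\mb v''\|=\sqrt2\|\mb u_1\|$. Since $\mb Y$ is block diagonal and accretive,
\[
0=\ip{(\mb X+\mb Y)\mb v}{\mb v'}\ge\ip{\mb X\mb v}{\mb v}-\ip{\mb X\mb v}{\mb v''}.
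\]
Hence $\|\mb X^{1/2}\mb v\|\le\|\mb X^{1/2}\mb v''\|$, and $\|\mb X\mb v\|\le\|\mb X\|\|\mb v''\|\lesssim h^{-\alpha}\|\mb u_1\|$.

Now $(\mb X+\mb Y)\mb v=\mb z+\mb Y\mb v''$, where $\mb z$ consists of the first and last blocks of $\mb X\mb v$. Lemma~\ref{le:acc}, and Proposition~\ref{pr:powers}(iii) with $\nu=0$ and size $n+1$, give
\[
\|\mb v\|\le\|\mb X^{-1}\mb z\|+\|\mb v''\|\lesssim n^{(\alpha-1)/2}\|\mb u_1\| .
\]
As $\|\mb u\|\le n\|\mb v\|$, the first claim follows.

For $f\equiv1$ and $\psi=0$, we have $\mb f=\mb 1_N\otimes\mb y$ with $\mb y=\Delta t\,\mb H_\theta^{-1}\mb 1_M$. The entries of $\mb y$ are $1-(1-1/\theta)^m\in[0,2]$, so $\|\mb f\|\le2\sqrt{NM}$. Moreover, $\mb Q^{-1}\mb y=(m\Delta t)_{m=1}^M$ has norm at least $T\sqrt{M/3}$. Multiplying \eqref{system} by $\mb G^{-1}\otimes\mb Q^{-1}$, we find
\[
(T+\|\mb G^{-1}\|)\|\mb u\|\ge\|\mb G^{-1}\mb 1_N\|\,\|\mb Q^{-1}\mb y\| .
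\]
The lowest sine mode alone gives $\ip{\mb D^{-1}\mb 1_N}{\mb 1_N}\gtrsim N$. Proposition~\ref{pr:powers}(i) therefore implies $\|\mb G^{-1}\|\lesssim1$ and
\begin{equation}\label{steady}
\|\mb G^{-1}\mb 1_N\|\gtrsim\sqrt N .
\end{equation}
Consequently $\|\mb u\|\gtrsim\|\mb f\|$.
\end{proof}

We can now determine the worst-case behavior of the one-sided methods.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:scheme} and \ref{as:prec} hold. There are $c,C>0$ and $n_0$ such that the following is true for $n\ge n_0$, $M\ge1$ and $\theta\in[1/2,1]$, for both left and right GMRES.
\begin{itemize}
\item[\bf(i)] There is a real $\mb f\ne\mb 0$ such that the iterates started from $\mb u^0=\mb 0$ satisfy $\mb u^j=\mb 0$ for all $j\le c\log n$.
\item[\bf(ii)] For $\varepsilon\in(0,1)$, the worst-case number $k_\varepsilon$ of steps needed to reduce the minimized residual by the factor $\varepsilon$ satisfies
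\[
c\log n\le k_\varepsilon\le C\log(n/\varepsilon).
\]
\item[\bf(iii)] If $m\le c\log n$, then GMRES($m$) fails to converge for some $\mb f$. If $m\ge C\log n$, then each cycle at least halves the minimized residual, for every $\mb f$.
\end{itemize}
Moreover, $\|\mb B_l^{-1}\|=\|\mb B_r^{-1}\|=n^{(\alpha-1)/2+o(1)}$ and $\kappa_2(\mb B_l)\ge n^{(\alpha-1)/2-o(1)}$, uniformly in $M$ and $\theta$.
\end{theorem}
\begin{proof}
Choose $\mb w$ as in \eqref{pairing} for the data $f\equiv1$, $\psi=0$. Lemmas~\ref{le:ell}(iii) and \ref{le:hopf} give $\|\bl\|\asymp1$. Normalizing $\bl$ thus changes $\eta$, $R$ and $\xi$ by bounded factors only. By Lemmas~\ref{le:ell}(iv) and \ref{le:orbit}(ii), for large $n$ there is a real $\mb r\ne\mb 0$ with
\[
\ip{\mb B_r^k\mb r}{\mb r}=0,\qquad1\le k\le c\log n .
\]
For $\mb f=\mb r$, the zero correction is then the unique minimizer in right GMRES. By \eqref{flip}, $\ip{\mb B_l^k\mb J\mb r}{\mb J\mb r}=0$ for the same $k$, so $\mb f=\mb P\mb J\mb r$ serves for left GMRES. This proves (i), the lower bound in (ii) and the first part of (iii). The other parts of (ii) and (iii) follow from Theorem~\ref{th:upper}.

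For the last assertion, let $F(\nu)=\|\Ph^\nu\mb B_r^{-\top}\Ph^{-\nu}\|$ and take $\nu_0<\nu_1<\nu_*<\nu_2\le\frac12$. Lemma~\ref{le:ell} and $\|\bl\|\asymp1$ give
\[
F(\nu_2)\lesssim1,\qquad F(\nu_1)\gtrsim n^{\alpha(\nu_*-\nu_1)}.
\]
Proposition~\ref{pr:powers}(i) gives $F(0)\lesssim n^{\alpha\nu_2}F(\nu_2)$. The three lines theorem gives $F(\nu_1)\le F(0)^{1-\nu_1/\nu_2}F(\nu_2)^{\nu_1/\nu_2}$. Hence
\[
n^{\alpha\nu_2(\nu_*-\nu_1)/(\nu_2-\nu_1)}\lesssim F(0)\lesssim n^{\alpha\nu_2}.
\]
Both exponents tend to $(\alpha-1)/2$ as $\nu_2\downarrow\nu_*$. Finally, $\|\mb B_l^{-1}\|=F(0)$ by \eqref{flip}, and $\|\mb B_l\|\ge\lambda_-$ because $\sigma(\mb B_l)=\sigma(\mb B)\subset\mathcal D$.
\end{proof}

The right-hand sides in Theorem~\ref{th:main} depend on the mesh. For the true residual, the barrier applies to all data whose solution has the boundary singularity.

\begin{theorem}\label{th:true}
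Let Assumptions~\ref{as:scheme} and \ref{as:prec} hold, and fix $\beta_0>0$ and $\delta\in(0,\delta_*)$. There are $c,\varepsilon_0>0$, $\mu>1$ and $n_0$ such that the following holds whenever $n\ge n_0$, $M\ge1$, $\theta\in[1/2,1]$, $\beta(\mb f)\ge\beta_0$ and $\mb u^0=\mb 0$.
\begin{itemize}
\item[\bf(i)] Every $\mb u^j\in\mathcal K_j$ with $j\le c\log n$ satisfies $\|\mb f-\mb A\mb u^j\|\ge\varepsilon_0\|\mb f\|$.
\item[\bf(ii)] The iterates of left and of two-sided GMRES satisfy
\[
\|\mb f-\mb A\mb u^j\|\ge\varepsilon_0\,\mu^j\|\mb f\|,\qquad j\le c\log n .
\]
\item[\bf(iii)] For $m\le c\log n$, the true residual of right GMRES($m$) has norm at least $\varepsilon_0\|\mb f\|$ during the first $\lfloor n^\delta\rfloor$ cycles.
\end{itemize}
By Lemma~\ref{le:hopf}, these statements apply to $f\equiv1$, $\psi=0$.
\end{theorem}
\begin{proof}
Scale so that $\|\mb f\|=1$, and choose $\bl$ as in \eqref{pairing}. Apply Lemma~\ref{le:ell}(iv) with an exponent in $(\delta,\delta_*)$. For large $n$ we then have
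\begin{equation}\label{xi}
\xi\le\beta_0/2,\qquad\xi n^\delta\le\beta_0^2/4 .
\end{equation}

Let $\mb u^j\in\mathcal K_j$ with $j\le c\log n$. If $\|\mb s^j\|>n^\delta$, then $\|\mb s^j\|\ge e^{\delta j/c}$, which suffices for (i) and (ii). Otherwise, Lemma~\ref{le:orbit}(i) and \eqref{xi} give $\ip{\bl}{\mb s^j}\ge\beta_0/2$. Put $\mb e=\mb u-\mb u^j$ and fix $\nu\in(0,\nu_*)$. By Lemma~\ref{le:ell}(iii) and H\"older's inequality,
\[
\beta_0/2\le\ip{\mb g}{\mb e}\lesssim\|\mb G^{1-\nu}\mb e\|\le\|\mb G\mb e\|^{1-2\nu}\|\mb G^{\frac12}\mb e\|^{2\nu}.
\]
Lemma~\ref{le:acc} gives $\|\mb G\mb e\|\le\|\mb s^j\|$ and $\|\Ph\mb r^j\|\lesssim\|\mb s^j\|$. Since $\mb e=\mb B_l^{-1}\mb r^j$, Lemma~\ref{le:ell}(i) yields
\[
\|\mb G^{\frac12}\mb e\|^2\lesssim\|\Ph^{\frac12}\mb r^j\|^2\lesssim\|\mb s^j\|\,\|\mb r^j\| .
\]
Therefore
\begin{equation}\label{tradeoff}
\|\mb s^j\|^{1-\nu}\|\mb r^j\|^\nu\gtrsim1 .
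\end{equation}
As $\|\mb r^j\|\lesssim\|\mb s^j\|$, this proves (i). For left and two-sided GMRES, Theorem~\ref{th:upper} and Proposition~\ref{pr:powers}(i) give
\begin{equation}\label{monitored}
\|\mb r^j\|\lesssim\gamma^j\|\Ph^{\frac12}\mb P^{-1}\mb f\|\lesssim\gamma^j .
\end{equation}
Thus (ii) holds with $\mu=\min\{\gamma^{-\nu/(1-\nu)},e^{\delta/c}\}$.

For (iii), let $\mb s_k$ be the true residual after $k$ cycles, so that $\|\mb s_k\|\le1$. As long as $\ip{\bl}{\mb s_k}\ge\beta_0/2$, Lemma~\ref{le:orbit}(i) shows that the next cycle changes this quantity by at most $2\xi/\beta_0$. By induction and \eqref{xi},
\[
\ip{\bl}{\mb s_k}\ge\beta_0-2k\xi/\beta_0\ge\beta_0/2,\qquad k\le n^\delta .
\]
The claim follows because $\|\bl\|\lesssim1$ and the residual norms are nonincreasing.
\end{proof}

The restart failure in Theorem~\ref{th:main} can be avoided cheaply. In the sine basis,
\[
\mb S\mb B\mb S=\mb I+(\omega\mb\Lambda+\mb Q)^{-1}\mb\Lambda^{\frac12}(\mb S\mb G\mb S-\omega\mb\Lambda)\mb\Lambda^{-\frac12}.
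\]
A product with this matrix takes one product with $\mb G$, two sine transforms and $N$ triangular Toeplitz solves. Apart from diagonal scalings, this is the cost of a product with $\mb B_l$. By Theorem~\ref{th:upper}, GMRES($m$) for this matrix converges at a mesh-independent rate once $m$ exceeds a constant.

\section{Examples}\label{sec:ex}
The examples in this section are analytical, and no computations are reported. The first shows that the barrier is absent for the other operator considered in \cite{HFHL}.

\begin{example}\label{ex:lap}
Let $\mathcal L=\nabla\cdot(a(\boldsymbol x)\nabla)$, where $a$ is Lipschitz and $0<\check a\le a\le\hat a$. Use the central difference scheme
\[
(\mb G\mb v)(\boldsymbol x)=h^{-2}\sum_{\boldsymbol y\sim\boldsymbol x}a\Big(\frac{\boldsymbol x+\boldsymbol y}2\Big)\big(\mb v(\boldsymbol x)-\mb v(\boldsymbol y)\big),
\]
where $\boldsymbol y$ runs over the $2d$ grid neighbors of $\boldsymbol x$ and $\mb v=0$ on $\partial\Omega$. Let $\Ph$ be the same matrix for $a\equiv1$. Then Assumption~\ref{as:prec} holds and $\Ph\gtrsim\mb I$.
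\end{example}

\begin{theorem}\label{th:lip}
In Example~\ref{ex:lap}, left GMRES satisfies $\|\mb r^j\|\le C\gamma^j\|\mb r^0\|$ and right GMRES satisfies $\|\mb s^j\|\le C\gamma^j\|\mb s^0\|$. Here $C$ is independent of $n$, $M$, $\theta\in[1/2,1]$ and the initial residual.
\end{theorem}
\begin{proof}
Let $\mb D_a$ be the diagonal matrix of grid values of $a$, and put $\mb E=\mb G-\Ph\mb D_a$. The matrix $\mb E^\top$ is given by the formula for $\mb G$ with weights $a(\frac{\boldsymbol x+\boldsymbol y}2)-a(\boldsymbol x)=\mathcal O(h)$. Hence $\|\mb E^\top\mb v\|\lesssim\|\Ph^{1/2}\mb v\|$, that is, $\|\Ph^{-1/2}\mb E\|\lesssim1$, with a constant depending on the Lipschitz constant of $a$. With $\mb Y=(\omega\Ph)^{-1}\otimes\mb Q$,
\[
\mb B_l=\mb C+\mb P^{-1}\mb E,\qquad\mb C=(\mb I+\mb Y)^{-1}(\omega^{-1}\mb D_a+\mb Y).
\]
Lemma~\ref{le:res} applies to both $\mb C$ and $\mb B$. The resolvent identity gives
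\[
(z\mb I-\mb B_l)^{-1}=\big[\mb I+\Ph^{-\frac12}(z\mb I-\mb B)^{-1}(\mb P^{-1}\Ph)(\Ph^{-\frac12}\mb E)\big](z\mb I-\mb C)^{-1},
\]
which is therefore uniformly bounded on $\Gamma$. Cauchy's formula yields $\|(\mb I-\mb B_l/z_0)^j\|\lesssim\gamma^j$, and \eqref{flip} gives the same bound for $\mb B_r$.
\end{proof}

\begin{example}
Take \eqref{riesz} under Assumptions~\ref{as:scheme} and \ref{as:prec}, with $f\equiv1$, $\psi=0$ and $\mb u^0=\mb 0$. The last part of the proof of Lemma~\ref{le:hopf}, with $\omega\Ph$ in place of $\mb G$, shows that $\|\mb r^0\|\gtrsim\|\mb f\|$. By \eqref{monitored}, unrestarted left GMRES passes the test $\|\mb r^j\|\le\varepsilon\|\mb r^0\|$ within a number of steps independent of $n$. Such behavior agrees with the flat iteration counts reported in \cite{HFHL}.

Yet, for fixed $\nu\in(0,\nu_*)$ and $n$ large in terms of $\varepsilon$, the alternative leading to \eqref{tradeoff} shows that the accepted iterate has
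\[
\|\mb f-\mb A\mb u^j\|\gtrsim\varepsilon^{-\nu/(1-\nu)}\|\mb f\| ,
\]
with a constant independent of $\varepsilon$. On the same data, right GMRES needs $\Theta(\log n)$ steps for every fixed $\varepsilon<\varepsilon_0$.
\end{example}

\begin{example}
Consider the steady problem $\mb G\mb u=\mb 1_N$ under the same assumptions, solved by the $\tau$-preconditioned conjugate gradient method of \cite{HLNS} from $\mb u^0=\mb 0$. The proof of Theorem~\ref{th:true} and the first part of Lemma~\ref{le:hopf} use only that $\mb Q$ is accretive and $\mb Q^\top=\mb J\mb Q\mb J$. They thus apply with $M=1$ and $\mb Q=0$, and \eqref{steady} gives $\beta(\mb 1_N)\gtrsim1$.

The energy error $\|\mb G^{1/2}\mb e\|$ decays at a mesh-independent geometric rate, and
\[
\|\mb r^j\|\lesssim\|\mb G^{\frac12}\mb e\|,\qquad\|\mb s^j\|\lesssim n^{\alpha/2}\|\mb G^{\frac12}\mb e\| .
\]
Hence a bound as in Theorem~\ref{th:true}(ii) holds for this method too. The usual stopping test $\|\mb s^j\|\le\varepsilon\|\mb s^0\|$ takes $\Theta(\log n)$ iterations for every sufficiently small fixed $\varepsilon$.
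\end{example}

\section{Conclusions}\label{sec:con}
For the Riesz discretizations in Assumption~\ref{as:scheme}, no spectrally equivalent $\tau$-matrix makes one-sided GMRES mesh-independent in the worst case. Both the iteration count at a fixed tolerance and the safe restart length are $\Theta(\log n)$. For the true residual, the logarithm is already present for a constant source. One-sided preconditioning is mesh-independent for the Laplacian with a positive Lipschitz coefficient, and the two-sided form is mesh-independent in its own residual for both operators.

The lower bounds are asymptotic and concern Euclidean residuals. They do not affect the uniform convergence of the two-sided method. We have not determined the sharp constant in front of $\log n$, nor the grid size at which a given restart length first fails, which may be very large.

\section*{Appendix}
\setcounter{lemma}{0}
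\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}

Here we prove Proposition~\ref{pr:powers}. Integrals and $L^2$ norms are taken over the unit circle with measure $d\phi/2\pi$, and $|\phi|$ is the distance to $2\pi\mathbb Z$. For $\mb v\in\mathbb R^n$ let $\hat v(\phi)=\sum_{j=1}^nv_je^{\ii(j-1)\phi}$, and put $\rho(\phi)=|\phi|+h$. With $\phi_k=k\pi h$, the matrix $\mb L$ has orthonormal eigenvectors $\mb x_k=\sqrt{2h}(\sin j\phi_k)_{j=1}^n$ and eigenvalues $4\sin^2(\phi_k/2)\asymp\rho(\phi_k)^2$.

\begin{lemma}\label{le:norm}
For $0\le\sigma<3/2$, we have $\|\mb L^{\sigma/2}\mb v\|\asymp\|\rho^\sigma\hat v\|_{L^2}$. Equivalently, $\mb L^\sigma\asymp\mb W_n[\rho^{2\sigma}]$.
\end{lemma}
\begin{proof}
The case $\sigma=0$ is Parseval's identity, so let $\sigma>0$. Fix a smooth compactly supported $\chi$ with $\chi=1$ on $[0,1]$, and let $V(\phi)=\sum_{j\in\mathbb Z}\chi(jh)e^{\ii j\phi}$. Then $\hat v=V*\hat v$, and summation by parts gives $|V(\phi)|\lesssim h^{-1}(1+|\phi|/h)^{-5}$. By the Cauchy--Schwarz inequality,
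\[
\ip{\mb v}{\mb x_k}^2\le2h|\hat v(\phi_k)|^2\lesssim\int(1+|\phi-\phi_k|/h)^{-5}|\hat v(\phi)|^2 .
\]
Furthermore,
\[
\rho(\phi_k)\le\rho(\phi)(1+|\phi-\phi_k|/h),\qquad\sum_k(1+|\phi-\phi_k|/h)^{-2}\lesssim1 .
\]
Multiplying by $\rho(\phi_k)^{2\sigma}$ and summing over $k$ gives $\|\mb L^{\sigma/2}\mb v\|\lesssim\|\rho^\sigma\hat v\|_{L^2}$.

For the converse, let $\mu_p=2^ph$ for $p\ge0$, and let $\mb v^{(p)}$ be the projection of $\mb v$ onto the span of the $\mb x_k$ with $2^p\le k<2^{p+1}$. Then $\|\mb L\mb v^{(p)}\|\lesssim\mu_p^2\|\mb v^{(p)}\|$. By the Cauchy--Schwarz inequality, the first and last entries of $\mb v^{(p)}$ are $\mathcal O(\mu_p^{3/2}\|\mb v^{(p)}\|)$. Let $I_q=\{\mu_q\le\rho<2\mu_q\}$ for $q\ge0$, and apply the identity
\[
(2-2\cos\phi)\,\hat v=\widehat{\mb L\mb v}-v_1e^{-\ii\phi}-v_ne^{\ii n\phi}
\]
to $\mb v^{(p)}$. For $q>p$ we have $|\phi|\ge\mu_q/2$ on $I_q$, so
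\[
\|\hat v^{(p)}\|_{L^2(I_q)}\lesssim\mu_q^{-2}\big(\mu_p^2+\mu_p^{3/2}\mu_q^{1/2}\big)\|\mb v^{(p)}\|\lesssim2^{-\frac32(q-p)}\|\mb v^{(p)}\| .
\]
For $q\le p$ we use the bound $\|\mb v^{(p)}\|$. With $\epsilon=\min\{\sigma,\frac32-\sigma\}$, it follows that
\[
\mu_q^\sigma\|\hat v\|_{L^2(I_q)}\lesssim\sum_p2^{-\epsilon|p-q|}\mu_p^\sigma\|\mb v^{(p)}\| .
\]
Young's convolution inequality in $\ell^2$ finishes the proof.
\end{proof}

In the next two lemmas $\alpha\in(1,2)$ is arbitrary, and $g=g^0b$, where $g^0=|2\sin(\phi/2)|^\alpha$ and $b$ is as in Assumption~\ref{as:scheme}. Let $\varphi_k$ be the orthonormal polynomials for the weight $g$, with leading coefficients $\varkappa_k>0$, and let $\varphi_k^*(z)=z^k\overline{\varphi_k(1/\bar z)}$. The Christoffel--Darboux formula \cite[Section 11.4]{Sze} states that
\begin{equation}\label{cd}
\mathcal R_k(z,\zeta):=\sum_{j<k}\varphi_j(z)\overline{\varphi_j(\zeta)}=\frac{\varphi_k^*(z)\overline{\varphi_k^*(\zeta)}-\varphi_k(z)\overline{\varphi_k(\zeta)}}{1-z\bar\zeta}.
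\end{equation}
The following bound is known for generalized Jacobi weights \cite{Bad}. We include a short proof based on the comparison argument of Korous \cite[Section 7.1]{Sze}.

\begin{lemma}\label{le:opuc}
Uniformly in $k$, we have $\varkappa_k\asymp1$ and
\[
|\varphi_k(e^{\ii\phi})|=|\varphi_k^*(e^{\ii\phi})|\lesssim\Big(|\phi|+\frac1{k+1}\Big)^{-\alpha/2}.
\]
\end{lemma}
\begin{proof}
The number $\varkappa_k^{-2}$ is the minimum of $\int|\Phi|^2g$ over monic $\Phi$ of degree $k$. It is at most $\int g$, and by Jensen's inequality it is at least $\exp\int\log g>0$.

Let the superscript $0$ refer to the weight $g^0$, and put $a=\alpha/2\in(0,1)$. The polynomials for $g^0$ are the circular Jacobi polynomials \cite[Section 8.2]{Ism}, given in terms of rising factorials by
\[
\varphi_k^{0*}(z)=\varkappa_k^0\sum_{j=0}^kc_jz^j,\qquad c_j=\frac{(a)_j}{j!}\cdot\frac{(a+1)_{k-j}/(k-j)!}{(a+1)_k/k!}.
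\]
Both factors of $c_j$ are positive and decreasing in $j$, and $c_j\le(j+1)^{a-1}$. Let $J=\min\{k+1,\lceil1/|\phi|\rceil\}$. The terms with $j<J$ contribute $\mathcal O(J^a)$. By Abel summation, any remaining terms contribute at most $c_J/|\sin(\phi/2)|\lesssim J^a$. This proves the bound for $b=1$.

For general $b$, expand $\varphi_k$ in the $\varphi_j^0$ and use its orthogonality with respect to $g^0b$. For $|z|=1$, with integration in $\zeta$,
\[
\varphi_k(z)=\frac{\varkappa_k}{\varkappa_k^0}\varphi_k^0(z)+\int\mathcal R_k^0(z,\zeta)\,\varphi_k(\zeta)\Big(1-\frac{b(\zeta)}{b(z)}\Big)g^0(\zeta).
\]
By \eqref{cd} and the Lipschitz property of $b$, the integral is bounded by a constant times $|\varphi_k^0(z)|\int|\varphi_k^0\varphi_k|g^0\lesssim|\varphi_k^0(z)|$.
\end{proof}

\begin{lemma}\label{le:reg}
Let $\mb W=\mb W_n[g]$. Then
\begin{align}
\|\mb L^{(\sigma-\alpha)/2}\mb W\mb v\|&\lesssim\|\mb L^{\sigma/2}\mb v\|,&&\alpha/2\le\sigma<\min\{\alpha,3/2\},\label{fwd}\\
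\|\mb L^{(\sigma-\alpha)/2}\mb W\mb v\|&\gtrsim\|\mb L^{\sigma/2}\mb v\|,&&\alpha/2\le\sigma<(\alpha+1)/2.\label{bwd}
\end{align}
\end{lemma}
\begin{proof}
In both ranges, $\sigma<3/2$ and $\sigma':=\alpha-\sigma\in(0,1)$. Since $g\lesssim\rho^\alpha$, Lemma~\ref{le:norm} gives
\[
|\ip{\mb W\mb v}{\mb y}|\le\int g|\hat v||\hat y|\lesssim\|\mb L^{\sigma/2}\mb v\|\,\|\mb L^{\sigma'/2}\mb y\|
\]
for all $\mb y$. This is \eqref{fwd}.

For \eqref{bwd}, let $\mb y=\mb W_n[\rho^{2\sigma'}]^{-1}\mb W\mb v$ and $F=\rho^{2\sigma'}\hat y$. By Lemma~\ref{le:norm},
\[
\|\rho^{-\sigma'}F\|_{L^2}^2=\ip{\mb y}{\mb W\mb v}\asymp\|\mb L^{-\sigma'/2}\mb W\mb v\|^2 .
\]
The functions $F$ and $g\hat v$ have the same Fourier coefficients of indices $0,\dots,n-1$. The reproducing property of $\mathcal R_n$ and \eqref{cd} thus give
\[
\hat v=\int\mathcal R_n(\cdot,\zeta)F(\zeta)=\varphi_n^*\,\Pi(\overline{\varphi_n^*}F)-\varphi_n\,\Pi(\overline{\varphi_n}F),
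\]
where $\Pi$ is the projection onto nonnegative frequencies.

For $|r|<1$, the operator $\Pi$ is bounded on $L^2$ with weight $|\phi|^r$ \cite{HMW}. For $r=2\sigma-\alpha\in[0,1)$ we have $\rho^r\asymp|\phi|^r+h^r$. Hence $\Pi$ is also bounded with weight $\rho^r$, uniformly in $h$. Using Lemma~\ref{le:opuc} before and after this bound, we get
\[
\|\rho^\sigma\hat v\|_{L^2}\lesssim\sum_{\varphi\in\{\varphi_n,\varphi_n^*\}}\|\rho^{\sigma-\alpha/2}\,\Pi(\bar\varphi F)\|_{L^2}\lesssim\|\rho^{\sigma-\alpha}F\|_{L^2}.
\]
Lemma~\ref{le:norm} now yields \eqref{bwd}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:powers}]
(i) Let $\mb W=\mb W_n[g_i]$. Lemma~\ref{le:reg} with $\sigma=\alpha_i/2$ shows that the SPD matrix $\mb L^{-\alpha_i/4}\mb W\mb L^{-\alpha_i/4}$ and its inverse are bounded. Thus $\mb W\asymp\mb L^{\alpha_i/2}$. The remaining claims follow from Assumption~\ref{as:prec} and $h^2\mb I\lesssim\mb L\lesssim\mb I$.

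(ii) The L\"owner--Heinz inequality states that $\mb O\prec\mb X\preceq\mb Y$ implies $\mb X^r\preceq\mb Y^r$ and $\mb Y^{-r}\preceq\mb X^{-r}$ for $0\le r\le1$. It settles the case $s\le\frac12$. For $\frac12<s<1$ it gives
\[
\|\mb W^s\mb v\|=\|\mb W^{s-1}\mb W\mb v\|\asymp\|\mb L^{\alpha_i(s-1)/2}\mb W\mb v\| .
\]
Apply Lemma~\ref{le:reg} with $\sigma=\alpha_is$, and recall that $\alpha_i\le\alpha_1$. For every $i$ we obtain $\mb G_i^{2s}\lesssim\mb D_i^{2s}$ if $s<1-\nu_0$, and $\mb D_i^{2s}\lesssim\mb G_i^{2s}$ if $s<1-\nu_*$. The $\mb G_i$ commute, so $\mb G^{2s}\asymp\sum_i\mb G_i^{2s}$. The matrices $\Ph$ and $\mb D_i$ are all diagonal in the sine basis, so $\Ph^{2s}\asymp\mb D^{2s}\asymp\sum_i\mb D_i^{2s}$. This proves (ii).

(iii) Let $\mb W=\mb W_n[g_1]$ and $\alpha=\alpha_1$. By orthogonality, $\mb v=\mb W^{-1}\mb e_n$ satisfies $\hat v=\varkappa_{n-1}\varphi_{n-1}$. The L\"owner--Heinz inequality and Lemmas~\ref{le:norm} and \ref{le:opuc} give
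\[
\|\mb W^\nu\mb v\|^2\asymp\|\mb L^{\alpha\nu/2}\mb v\|^2\lesssim\int\rho^{2\alpha\nu-\alpha}\lesssim n^{2\alpha(\nu_*-\nu)},
\]
because $2\alpha\nu-\alpha<-1$. The case $k=1$ follows by reflection.
\end{proof}

\end{document}
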